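\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\St}{\mathbb{S}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hp}{\widehat{p}}

\title{When Does Empirical $Q$-Value Iteration Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Kalathil, Borkar and Jain that empirical $Q$-value
iteration (EQVI), run with a fixed number of fresh samples per step, converges
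almost surely. The theorem is false as stated, already for two states and one
action, so it cannot be proved at full strength. We replace it by an exact
result with a short elementary proof. For every sample size, the lower and
upper limits of the iterates are almost surely the best-case and the
worst-case $Q$-value functions. It follows that EQVI converges if and only if
the optimal value function is constant on the possible successors of each
state-action pair. We also give short proofs of an error bound and of
convergence for two modified iterations, and we find exactly which schedules
of sample sizes restore almost sure convergence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A natural way to solve a Markov decision process (MDP) with a simulator is to
run $Q$-value iteration and estimate each expectation from $n$ fresh samples.
This is the phased $Q$-learning of Kearns and Singh \cite{KS}, and an instance
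of the empirical dynamic programming of Haskell, Jain and Kalathil \cite{HJK}.
Kalathil, Borkar and Jain \cite{KBJ} call it \textit{empirical $Q$-value
iteration} (EQVI). Their main theorem says that, for any fixed $n$, the
iterates converge almost surely to a random vector, and their corollary
identifies this vector with the optimal $Q$-value function. The argument goes
through backward simulation and coupling of controlled Markov chains.

Our aim was a simpler proof of that theorem. \textit{No proof exists, because
the statement is false.} Under the hypotheses of \cite{KBJ}, with at least two
states, the iterates diverge with probability one for Lebesgue-almost every
cost function and every $n$. What we prove instead is a formula for the lower
and upper limits of the iterates. It decides the question for every finite
MDP, and we recover the conclusion of \cite{KBJ} in all the cases where it
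holds. A reader who wants only the counterexample can go directly to
Section~\ref{sec:example}.

The proof uses monotonicity, contraction and the Borel--Cantelli lemma. Every
sample is at best the most favorable successor and at worst the least
favorable one, and each of these extremes will sooner or later be drawn for
many steps in a row. The use of long runs is borrowed from the `chaos game'
for iterated function systems \cite{BV}, \cite[Theorem 5.5]{LSS}, and our
formula can be read as identifying the least and greatest points of an
attractor. Worst-case $Q$-values were studied by Heger \cite{Heger}.

The closest earlier work treats the iterates as a Markov chain. The general
theory is due to Letac \cite{Letac} and to Diaconis and Freedman \cite{DF},
among others. Convergence \textit{in distribution} for empirical value and
$Q$-value iteration is studied by Gupta, Jain and Glynn \cite{GJG} and by
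Gupta, Chen, Pi and Tendolkar \cite{GCPT}. Amortila, Precup, Panangaden and
Bellemare \cite[Theorem A.2]{APPB} prove it for synchronous $Q$-learning with
a constant step size, which includes EQVI with $n=1$. Both \cite{GJG} and
\cite{APPB} remark that such random iterates need not themselves converge, so
that observation is not ours. We do not know of an earlier explicit correction
of \cite{KBJ}, or of earlier statements of the exact criteria below. Our
proofs do not rely on any of these papers.

Section~\ref{sec:prelim} fixes notation and states the results, and
Section~\ref{sec:proof} proves the main one. Section~\ref{sec:rate} gives an
error bound and three convergent variants of the iteration.
Section~\ref{sec:example} works out a two-state example and locates the faulty
step in \cite{KBJ}. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries and Main Result}
\label{sec:prelim}

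\subsection{MDPs}

The data are finite sets $\St$ of states and $\Ac$ of actions, a discount
factor $\gamma\in(0,1)$, a cost $c:\St\times\Ac\to\R_+$ and a transition
kernel $p$. We write $z=(s,a)$ for a state-action pair, $d=|\St||\Ac|$ for the
number of pairs, and
\[
\St_z:=\{t\in\St : p(t|z)>0\}
\]
for the set of possible successors of $z$. The norm $\|\cdot\|$ is the maximum
norm. Inequalities between vectors, and lower and upper limits of vectors, are
taken coordinate by coordinate.

In \cite{KBJ} it is assumed that every stationary policy induces an
irreducible aperiodic chain. We do not need this assumption, but our
counterexamples satisfy it.

\subsection{Optimal, Best-Case and Worst-Case $Q$-Values}

For $Q\in\R^d$ put $MQ(t):=\min_{b\in\Ac}Q(t,b)$. For any transition kernel
$q$, let
\[
G_qQ(z):=c(z)+\gamma\sum_{t\in\St}q(t|z)\,MQ(t),
\]
and write $G:=G_p$. Replacing the average by a minimum or a maximum gives
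\[
G^-Q(z):=c(z)+\gamma\min_{t\in\St_z}MQ(t),\qquad
G^+Q(z):=c(z)+\gamma\max_{t\in\St_z}MQ(t).
\]
Each of these operators is monotone, and adding a constant $r$ to its argument
adds $\gamma r$ to its value. Hence each is a $\gamma$-contraction of $\R^d$.
Let $Q^*$, $Q^-$ and $Q^+$ be the fixed points of $G$, $G^-$ and $G^+$. These
are the \textit{optimal}, \textit{best-case} and \textit{worst-case} $Q$-value
functions. The optimal value function is $V^*:=MQ^*$. Its largest spread over
a set of successors is
\begin{equation}
\label{eq:D}
D:=\max_{z}\ \max_{t,t'\in\St_z}\big(V^*(t)-V^*(t')\big).
\end{equation}

\subsection{Empirical $Q$-Value Iteration}

Fix $n\geq1$ and $\hQ_0\in\R^d$. Let $X^k_i(z)$, for $k\geq0$, $i\geq1$ and
$z\in\St\times\Ac$, be independent random states, where $X^k_i(z)$ has law
$p(\cdot|z)$. After discarding a null set, $X^k_i(z)\in\St_z$ always. EQVI
\cite[Algorithm 1]{KBJ} is the recursion
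\begin{equation}
\label{eq:eqvi}
\hQ_{k+1}=\hG_k\hQ_k,\qquad \hG_k:=G_{\hp_k},\qquad
\hp_k(t|z):=\frac1n\sum_{i=1}^n\mathbf{1}\{X^k_i(z)=t\}.
\end{equation}
Theorem 2.1 of \cite{KBJ} asserts that $\hQ_k$ has an almost sure limit, and
Corollary 2.1 there asserts that the limit is $Q^*$.\footnote{All references
to statements and equations of \cite{KBJ} are to the arXiv text. We have not
compared it with the journal text.} The true behavior is as follows.

\begin{thm}
\label{thm:main}
For every finite MDP, every $n\geq1$ and every $\hQ_0$, almost surely
\[
\liminf_{k\to\infty}\hQ_k=Q^-\qquad\text{and}\qquad
\limsup_{k\to\infty}\hQ_k=Q^+ .
\]
\end{thm}

Neither limit depends on $n$, and both depend on $p$ only through the sets
$\St_z$. The theorem leads to a complete answer to the question of
convergence.

\begin{corollary}
\label{cor:main}
Let $n\geq1$ and $\hQ_0$ be arbitrary.
\begin{enumerate}
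\item[(a)] If $D=0$, then $\|\hQ_k-Q^*\|\leq\gamma^k\|\hQ_0-Q^*\|$ for all $k$.
\item[(b)] If $D>0$, then $\|Q^+-Q^-\|\geq\gamma D$, and almost surely $\hQ_k$
has no limit. Nor does it converge in probability to any random vector.
\item[(c)] Fix $\gamma$ and $p$, and suppose that $|\St_z|\geq2$ for some $z$.
Then $D>0$ for every cost $c$ outside a finite union of hyperplanes.
\end{enumerate}
\end{corollary}

\begin{rem}
If $|\St|\geq2$, the assumption of \cite{KBJ} implies the hypothesis of (c).
Otherwise a deterministic policy would induce a deterministic irreducible
chain. Such a chain is a single cycle and has period $|\St|$.
\end{rem}

When $D>0$, convergence can be recovered by letting the sample size vary. The
next result says exactly when this works.

\begin{thm}
\label{thm:schedule}
Suppose that $D>0$ and that step $k$ of \eqref{eq:eqvi} uses a deterministic
number $n_k\geq1$ of samples in place of $n$. If
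\begin{equation}
\label{eq:schedule}
\sum_{k\geq0}e^{-\epsilon n_k}<\infty\qquad\text{for every }\epsilon>0,
\end{equation}
then $\hQ_k\to Q^*$ almost surely. If \eqref{eq:schedule} fails, then almost
surely $\hQ_k$ has no limit. For nondecreasing $(n_k)$, condition
\eqref{eq:schedule} is equivalent to $n_k/\log k\to\infty$.
\end{thm}

\subsection{Comparison with $Q$-learning}

Synchronous $Q$-learning is the recursion
$Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\hG_kQ_k$, and EQVI is the case
$\alpha_k\equiv1$. The classical almost sure convergence theorem
\cite{Tsitsiklis} uses step sizes that tend to zero. A small constant step
size does not help, since Theorem~\ref{thm:main} holds unchanged for
$\alpha_k\equiv\alpha\in(0,1]$. To see this, replace each operator $F$ in the
proof below by $(1-\alpha)I+\alpha F$. This preserves fixed points,
monotonicity and the order between operators, and changes the contraction
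factor to $1-\alpha(1-\gamma)<1$.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We first trap the iterates between two deterministic sequences. Then we show
that they keep returning to the limit of each.

\begin{proof}[Proof of Theorem \ref{thm:main}]
An average lies between the minimum and the maximum, so
$G^-Q\leq\hG_kQ\leq G^+Q$ for all $Q$. By monotonicity and induction,
\begin{equation}
\label{eq:sandwich}
(G^-)^k\hQ_0\ \leq\ \hQ_k\ \leq\ (G^+)^k\hQ_0 .
\end{equation}
The outer terms converge to $Q^-$ and $Q^+$. Hence $\liminf_k\hQ_k\geq Q^-$
and $\limsup_k\hQ_k\leq Q^+$, and there is a constant $C$ with
$\|\hQ_k-Q^\pm\|\leq C$ for all $k$.

For each $z$, choose $t_z\in\St_z$ at which $MQ^+$ is largest. Let $E^+_k$ be
the event that $X^k_i(z)=t_z$ for all $z$ and all $i\leq n$. On this event
$\hG_kQ^+=G^+Q^+=Q^+$, and therefore
\begin{equation}
\label{eq:pull}
\|\hQ_{k+1}-Q^+\|\leq\gamma\|\hQ_k-Q^+\|\qquad\text{on }E^+_k .
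\end{equation}
The events $E^+_k$ are independent and have the same probability
$\rho^+=\prod_zp(t_z|z)^n>0$. Fix $m$ and cut time into disjoint blocks of
length $m$. By the second Borel--Cantelli lemma, almost surely there are
infinitely many blocks throughout which $E^+_k$ occurs. After each such block,
\eqref{eq:pull} places the iterate within $C\gamma^m$ of $Q^+$. As $m$ is an
arbitrary positive integer, $\limsup_k\hQ_k\geq Q^+$ almost surely.

Choosing instead $t_z\in\St_z$ at which $MQ^-$ is smallest gives events
$E^-_k$ of probability $\rho^->0$, on which \eqref{eq:pull} holds with $Q^-$
in place of $Q^+$. The same argument gives $\liminf_k\hQ_k\leq Q^-$ almost
surely.
\end{proof}

The corollary now follows quickly.

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) If $D=0$, then $V^*$ is constant on each $\St_z$, so its sample average
equals its mean. Thus $\hG_kQ^*=GQ^*=Q^*$ for every $k$, and the bound follows
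by contraction.

(b) The inequalities \eqref{eq:sandwich} also hold with $G^k\hQ_0$ in the
middle, so $Q^-\leq Q^*\leq Q^+$. By monotonicity,
\[
Q^+-Q^-=G^+Q^+-G^-Q^-\ \geq\ G^+Q^*-G^-Q^* .
\]
The largest coordinate on the right is $\gamma D$. Almost sure divergence now
follows from Theorem~\ref{thm:main}.

Moreover, $\hQ_k$ is always at distance at least $\gamma D/2$ from one of
$Q^+$ and $Q^-$. On the corresponding event $E^+_k$ or $E^-_k$, that distance
is multiplied by at most $\gamma$. Both events are independent of $\hQ_k$, so
\[
\Prob\Big(\|\hQ_{k+1}-\hQ_k\|\geq\tfrac12(1-\gamma)\gamma D\Big)
\geq\min(\rho^+,\rho^-)\qquad\text{for all }k .
\]
This rules out convergence in probability.

(c) Fix distinct $t,t'\in\St_z$. For a map $\pi:\St\to\Ac$, put
$c_\pi(s)=c(s,\pi(s))$, $P^\pi(s,s')=p(s'|s,\pi(s))$ and
$V^\pi=(I-\gamma P^\pi)^{-1}c_\pi$. The map $c\mapsto V^\pi$ is a linear
surjection from $\R^d$ onto $\R^{\St}$. Hence the equation
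$V^\pi(t)=V^\pi(t')$ defines a hyperplane of costs. If $\pi(s)$ minimizes
$Q^*(s,\cdot)$ for every $s$, then $V^*=c_\pi+\gamma P^\pi V^*$, that is,
$V^*=V^\pi$. So $D=0$ puts $c$ on one of these finitely many hyperplanes.
\end{proof}

\section{Rate of Convergence and Variants of EQVI}
\label{sec:rate}

Although EQVI does not settle down, any given late iterate is likely to be
accurate when $n$ is large. We show this first, and then describe three
changes to the iteration that make it converge. The arguments in this section
are standard, and we include them to keep the paper self-contained.

\begin{lem}
\label{lem:perturb}
Let $q_k$ be any transition kernels and let $Q_{k+1}=G_{q_k}Q_k$. Put
$e_k=\|Q_k-Q^*\|$ and $w_k=\|G_{q_k}Q^*-Q^*\|$. Then
\begin{equation}
\label{eq:unroll}
e_k\leq\gamma^ke_0+\sum_{j=0}^{k-1}\gamma^{k-1-j}w_j ,
\end{equation}
and $e_k\to0$ if and only if $w_k\to0$.
\end{lem}

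\begin{proof}
We have $|e_{k+1}-w_k|\leq\|G_{q_k}Q_k-G_{q_k}Q^*\|\leq\gamma e_k$. Iterating
$e_{k+1}\leq\gamma e_k+w_k$ gives \eqref{eq:unroll}, whose right side tends to
zero if $w_k$ does. The converse follows from $w_k\leq e_{k+1}+\gamma e_k$.
\end{proof}

\subsection{Rate of Convergence to a Neighborhood}

We use Hoeffding's lemma \cite{Hoeffding}: a random variable $Y$ with mean
zero and values in an interval of length $\ell$ satisfies
$\E e^{\lambda Y}\leq e^{\lambda^2\ell^2/8}$ for all real $\lambda$.

Let $D>0$ and take $q_k=\hp_k$ in Lemma~\ref{lem:perturb}. Each coordinate of
$\hG_kQ^*-Q^*$ is an average of $n$ independent variables of this kind, with
$\ell=\gamma D$. Summing over the $d$ coordinates and the two signs gives
\begin{equation}
\label{eq:mgf}
\E e^{\lambda w_k}\leq2d\,e^{\lambda^2\gamma^2D^2/(8n)},\qquad\lambda\geq0 .
\end{equation}
Markov's inequality with $\lambda=4n\eta/(\gamma D)^2$ then gives
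\begin{equation}
\label{eq:tail}
\Prob(w_k>\eta)\leq2d\,e^{-2n\eta^2/(\gamma D)^2},\qquad\eta>0 .
\end{equation}
This yields a bound of the type found in \cite{KS,HJK}.

\begin{prop}
\label{prop:rate}
For each $n,k\geq1$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\|\hQ_k-Q^*\|\leq\gamma^k\|\hQ_0-Q^*\|
+\frac{\gamma D}{1-\gamma}\sqrt{\frac{\log(2d/\delta)}{2n}} .
\]
\end{prop}

\begin{proof}
By Corollary~\ref{cor:main}(a) we may assume that $D>0$. The sum in
\eqref{eq:unroll} is at most $W/(1-\gamma)$, where $W$ is the convex
combination of $w_0,\dots,w_{k-1}$ with weights proportional to
$\gamma^{k-1-j}$. By convexity of the exponential, $W$ satisfies
\eqref{eq:mgf}, and hence \eqref{eq:tail}. Choose $\eta$ so that the right
side of \eqref{eq:tail} equals $\delta$.
\end{proof}

\subsection{Backward EQVI}

The statement that the iterates converge to a random vector becomes true if
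each new operator is applied first rather than last. Put
\[
B_k:=\hG_0\hG_1\cdots\hG_{k-1}\hQ_0,
\qquad\text{whereas}\qquad
\hQ_k=\hG_{k-1}\cdots\hG_1\hG_0\hQ_0 .
\]
The following is Letac's principle \cite{Letac,DF} in the present setting.

\begin{prop}
\label{prop:backward}
On every sample path, $B_k$ converges to a vector $B_\infty$. The EQVI
iterates $\hQ_k$ converge to $B_\infty$ in distribution.
\end{prop}

\begin{proof}
Let $R=\max\{\|\hQ_0\|,\|c\|/(1-\gamma)\}$. Every $\hG_j$ maps the ball
$\{\|Q\|\leq R\}$ into itself. For $l\geq k$, both $B_l$ and $B_k$ lie in the
image of this ball under $\hG_0\cdots\hG_{k-1}$. So
$\|B_l-B_k\|\leq2R\gamma^k$, and $(B_k)$ is Cauchy. The operators are i.i.d.,
so $\hQ_k$ and $B_k$ have the same law for each $k$.
\end{proof}

\subsection{Pooled Samples}

Convergence to $Q^*$ for every fixed $n$ becomes true if old samples are kept,
at the price of storing the transition counts. Put
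$\bar p_k:=(k+1)^{-1}\sum_{j=0}^k\hp_j$. The resulting scheme is an instance
of the value iteration with converging parameters of Federgruen and Schweitzer
\cite{FS}.

\begin{prop}
\label{prop:pooled}
For every $n\geq1$ and every $Q_0$, the iterates $Q_{k+1}=G_{\bar p_k}Q_k$
converge to $Q^*$ almost surely.
\end{prop}

\begin{proof}
By the strong law of large numbers, $\bar p_k\to p$ almost surely. Hence
$G_{\bar p_k}Q^*\to Q^*$, and Lemma~\ref{lem:perturb} applies.
\end{proof}

\subsection{Growing Sample Sizes}

\begin{proof}[Proof of Theorem \ref{thm:schedule}]
Assume \eqref{eq:schedule}. By \eqref{eq:tail} with $n_k$ in place of $n$, we
have $\sum_k\Prob(w_k>\eta)<\infty$ for every $\eta>0$. The first
Borel--Cantelli lemma gives $w_k\to0$ almost surely, and
Lemma~\ref{lem:perturb} gives $\hQ_k\to Q^*$. Divergence when
\eqref{eq:schedule} fails is proved in the Appendix.

If $n_k/\log k\to\infty$, then for each $\epsilon>0$ we have
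$e^{-\epsilon n_k}\leq k^{-2}$ eventually, so \eqref{eq:schedule} holds.
Conversely, let $(n_k)$ be nondecreasing and satisfy \eqref{eq:schedule}. The
terms of each series are nonincreasing and summable, so
$ke^{-\epsilon n_k}\to0$. Thus $n_k\geq\epsilon^{-1}\log k$ eventually, for
every $\epsilon>0$.
\end{proof}

\section{A Two-State Example}
\label{sec:example}

The following counterexample can be checked without any of the results above.
Take $\St=\{0,1\}$ and a single action, which we drop from the notation. Let
$c(s)=s$, and let $p(t|s)=1/2$ for all $s,t$. This chain is irreducible and
aperiodic. Let $\gamma$, $n$ and $\hQ_0$ be arbitrary, and put
$\Delta_k:=\hQ_k(1)-\hQ_k(0)$. Then \eqref{eq:eqvi} reads
$\hQ_{k+1}(s)=s+\gamma\hQ_k(0)+\gamma\hp_k(1|s)\Delta_k$, so
\begin{equation}
\label{eq:delta}
\Delta_{k+1}=1+\gamma\sigma_k\Delta_k,\qquad
\sigma_k:=\hp_k(1|1)-\hp_k(1|0).
\end{equation}
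The $\sigma_k$ are i.i.d., and take each of the values $0$ and $1$ with
probability at least $4^{-n}$. Almost surely both values occur infinitely
often. A limit $\Delta$ of $\Delta_k$ would then satisfy both $\Delta=1$ and
$\Delta=1+\gamma\Delta$, which is impossible. So almost surely $\hQ_k$ has no
limit.

In this example $D=1$, and substitution in the fixed point equations gives
\[
Q^-(s)=s,\qquad Q^*(s)=s+\frac{\gamma}{2(1-\gamma)},\qquad
Q^+(s)=s+\frac{\gamma}{1-\gamma}.
\]
For $\gamma=0.9$ the optimal value at state $0$ is $4.5$, while $\hQ_k(0)$ has
lower limit $0$ and upper limit $9$, however large $n$ is.

\begin{rem}[The faulty step]
Equation (3.21) of \cite{KBJ}, together with Proposition 3.2 there, says that
the difference of any two coordinates of $\hQ_k$ converges almost surely. We
have just seen that $\Delta_k$ does not. The reason offered in \cite{KBJ} is
that two chains started at time $-k$ eventually couple. But the difference of
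their costs accrues \textit{before} they couple, in the first few steps after
time $-k$. Those steps use the newest kernels $\hp_{k-1},\hp_{k-2},\dots$,
which change with $k$. Coupling reduces the influence of old samples and does
nothing about the new ones. In particular, the `backward' iterate of
\cite{KBJ} is $\hQ_k$ itself, and is not the convergent sequence $B_k$ of
Proposition~\ref{prop:backward}.
\end{rem}

\begin{rem}[The simulations]
Remark 5.1 of \cite{KBJ} reports fast initial progress followed by no visible
improvement. This agrees with Propositions~\ref{prop:rate} and
\ref{prop:backward}: the initial error decays geometrically, and then a
stationary fluctuation remains. That remark itself notes that i.i.d.\ noise
would leave such a fluctuation, but it sets this possibility aside on the
strength of the convergence theorem.
\end{rem}

\section{Conclusions}
\label{sec:conclusions}

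The almost sure convergence theorem of \cite{KBJ} holds exactly when $D=0$,
and in that case it follows at once from contraction. In every other case,
EQVI with a fixed sample size oscillates forever between the best-case and
worst-case $Q$-values. It remains a sound way to obtain an approximation with
high probability. Almost sure convergence to $Q^*$ can be had by pooling the
samples, or by letting their number grow faster than $\log k$.

Our main argument relies on every extreme sample having positive probability.
For infinite state spaces this can fail, and it would be interesting to know
when the same formula for the lower and upper limits survives.

\appendix
\section{Divergence in Theorem \ref{thm:schedule}}

Two lemmas together give the claim. In both, step $k$ uses $n_k$ samples.

\begin{lem}
For any $(n_k)$, almost surely, if $\hQ_k$ has a limit then the limit is
$Q^*$.
\end{lem}

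\begin{proof}
The kernels $\hp_k$ are independent, with entries in $[0,1]$ and mean $p$. By
Kolmogorov's strong law, their averages $\bar p_k$ converge to $p$ almost
surely. Fix a path on which this happens and on which $\hQ_k\to L$. Then
\[
\|\hG_kL-L\|\leq\gamma\|L-\hQ_k\|+\|\hQ_{k+1}-L\|\to0 .
\]
Since $G_qL$ is affine in $q$, averaging over $k$ gives $G_{\bar p_k}L\to L$.
Hence $GL=L$, and $L=Q^*$.
\end{proof}

\begin{lem}
If $D>0$ and $\sum_ke^{-\epsilon n_k}=\infty$ for some $\epsilon>0$, then
almost surely $\hQ_k$ does not converge to $Q^*$.
\end{lem}

\begin{proof}
Choose $z$ such that $V^*$ is not constant on $\St_z$. Fix $k$ and put
$Y_i=V^*(X^k_i(z))-\sum_tp(t|z)V^*(t)$, so that
\[
w_k=\|\hG_kQ^*-Q^*\|\ \geq\ \frac{\gamma}{n_k}\Big|\sum_{i=1}^{n_k}Y_i\Big| .
\]
The $Y_i$ are i.i.d., have mean zero and are not constant. So there are $h>0$
and $r\in(0,1)$, not depending on $k$, with $\Prob(Y_i\geq h)\geq r$ and
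$\Prob(Y_i\leq-h)\geq r$. Choose $\theta\in(0,1)$ with
$r^\theta\geq e^{-\epsilon}$, and let $m=\lceil\theta n_k\rceil\leq n_k$.

Condition on $T=\sum_{m<i\leq n_k}Y_i$. If $T\geq0$, consider the event that
$Y_1,\dots,Y_m$ are all at least $h$. If $T<0$, consider the event that they
are all at most $-h$. In either case the event has conditional probability at
least $r^m$, and on it the full sum has absolute value at least $mh$.
Therefore
\[
\Prob(w_k\geq\gamma\theta h)\ \geq\ r^{\theta n_k+1}\ \geq\ r\,e^{-\epsilon n_k}.
\]
The $w_k$ are independent. By the second Borel--Cantelli lemma, almost surely
$w_k\geq\gamma\theta h$ infinitely often. Lemma~\ref{lem:perturb} completes
the proof.
\end{proof}

\end{document}
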